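# An Elementary Convergence Analysis of Singular Value Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Lei and Zhou on the singular value thresholding algorithm. The theorem characterizes convergence by the step size condition $\sum_{k=1}^\infty\delta_k=\infty$ and bounds the squared error after $T$ steps by a constant multiple of $[\sum_{k=1}^T\delta_k]^{-1}$. The proof uses the singular value decomposition, one orthogonal projection and elementary inequalities. It needs no conjugate function, dual problem, Lagrange multiplier or convergence theorem for gradient descent. It also gives an explicit constant and doubles the range of step sizes in the characterization, which is the best possible extension.

**Keywords:** matrix completion, singular value thresholding, Bregman distance, error bound

**AMS Subject Classifications:** 65K10, 90C25

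## 1 Introduction

The singular value thresholding (SVT) algorithm of Cai, Candès and Shen [2] is a standard method for recovering a low-rank matrix from linear measurements, such as a sample of its entries. Its data are a nonzero linear map $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ with adjoint $\mathcal A^*$ and operator norm $\|\mathcal A\|$, a vector $b\in\mathbb R^m$, a threshold $\tau>0$ and step sizes $\delta_k>0$. Starting from $X^1=Y^1=0$, it computes

$$
\begin{cases}Y^{k+1}=Y^k+\delta_k\mathcal A^*(b-\mathcal A(X^k)),\\ X^{k+1}=\mathcal D_\tau(Y^{k+1}),\end{cases}\tag{1}
$$

where $\mathcal D_\tau$ is the shrinkage operator recalled in (3). Write $b_0$ for the orthogonal projection of $b$ onto the range of $\mathcal A$, and $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms. The target of the iteration is the unique solution $X^\star$ of

$$
\min_{X\in\mathbb R^{n_1\times n_2}}\Big[\Psi(X):=\tau\|X\|_*+\tfrac12\|X\|_F^2\Big]\quad\text{subject to}\quad\mathcal A(X)=b_0.\tag{2}
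$$

For consistent systems, convergence was proved in [2] when $0<\inf_k\delta_k\le\sup_k\delta_k<2/\|\mathcal A\|^2$. Lei and Zhou [3] removed both the consistency assumption and the lower bound on the steps, and obtained $\|X^{T+1}-X^\star\|_F^2=O([\sum_{k=1}^T\delta_k]^{-1})$. For $b_0\ne0$ and $\sup_k\delta_k<1/(2\|\mathcal A\|^2)$, they showed that convergence in Bregman distance is equivalent to $\sum_k\delta_k=\infty$.

Their necessity proof decomposes the Bregman distance along a mirror descent step. Their rate proof passes to the Lagrangian dual and uses the existence of a multiplier and the smoothness of the Fenchel conjugate of $\Psi$. It then identifies the Bregman distance with the excess dual objective and analyzes gradient descent by co-coercivity. The recent analysis of randomized SVT in [1] follows the same route.

The closest precedent for our rate proof is due to Schöpfer and Lorenz [7, Lemma 3.3 and Theorem 4.2]. For randomized Bregman projections, they combine a descent inequality with a comparison against the Euclidean projection, and then sum increments of reciprocals, as is classical for gradient descent [6]. We borrow this outline. Their theorem concerns the distance to a feasible set under line search steps, and does not address necessity. To reach $X^\star$ under (1) with the tools of [7], one would still use the smoothness of the conjugate, the boundedness of the iterates and of subgradients, and a multiplier to identify $X^\star$ as a Bregman projection.

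In this paper we dispense with all of these tools. We read off two properties of $Y^k-X^k$ from the singular value decomposition and deduce three one-step estimates.

- The residual changes by at most $\delta_k\|\mathcal A\|^2$ times its norm. This proves necessity without any Bregman distance.
- The Bregman distance decreases by a multiple of the squared residual. This follows by expanding a square.
- The residual controls the Bregman distance through an explicit inequality. This requires no bound on the iterates and uses only the definition of $X^\star$.

The proofs are self-contained, and all citations are for attribution only.

## 2 Main Results

For a singular value decomposition $Y=U\operatorname{diag}(\sigma_i)V^*$, the shrinkage operator is

$$
\mathcal D_\tau(Y)=U\operatorname{diag}\big((\sigma_i-\tau)_+\big)V^*,\qquad(t)_+=\max(t,0).\tag{3}
$$

With $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$, the **Bregman distance** between a matrix $Z$ and the iterate $X^k$ is

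$$
D_\Psi^{Y^k}(Z,X^k)=\Psi(Z)-\Psi(X^k)-\langle Z-X^k,Y^k\rangle.\tag{4}
$$

We abbreviate $d_k=D_\Psi^{Y^k}(X^\star,X^k)$, so that $d_1=\Psi(X^\star)$. Let $n=\min(n_1,n_2)$ and let $s$ be the smallest positive singular value of $\mathcal A$. Thus $\|\mathcal A(E)\|_2\ge s\|E\|_F$ for every $E$ in the range of $\mathcal A^*$. In matrix completion, $s=\|\mathcal A\|=1$.

The first result contains the main theorem of Lei and Zhou [3, Theorem 1].

**Theorem 1.** *Suppose $b_0\neq0$. The iterates of* (1) *have the following properties.*

*(a) If $\delta_k<1/\|\mathcal A\|^2$ for every $k$, then*

$$
\lim_{T\to\infty}d_T=0\iff\lim_{T\to\infty}X^T=X^\star\iff\sum_{k=1}^\infty\delta_k=\infty.
$$

*(b) If $\sup_k\delta_k<2/\|\mathcal A\|^2$, then for every $T\in\mathbb N$,*

$$
\tfrac12\|X^{T+1}-X^\star\|_F^2\le d_{T+1}\le C\Big[\sum_{k=1}^T\delta_k\Big]^{-1},\tag{5}
$$

*where*

$$
C=\frac{\Psi(X^\star)+4n\tau^2}{\gamma s^2},\qquad\gamma=1-\tfrac12\|\mathcal A\|^2\sup_k\delta_k>0.
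$$

Necessity is proved in Section 3, and sufficiency and the rate in Section 4. The constant in [3] is expressed through a Lagrange multiplier, and we do not claim that $C$ is smaller.

The strict inequality in (a) cannot be weakened. Take $n_1=n_2=m=1$, let $\mathcal A$ be the identity, and set $b=\tau=\delta_1=\delta_2=1$. Then $Y^3=2$ and $X^3=1=X^\star$. The iteration stays there even if the remaining step sizes are summable.

The same estimates give the second result of [3], which concerns the least squares error $F(X)=\frac12\|\mathcal A(X)-b\|_2^2$. We prove it at the end of Section 4.

**Theorem 2.** *Suppose $\delta_k\le1/\|\mathcal A\|^2$ for every $k$. Then $X^\star$ minimizes $F$, the sequence $\{F(X^k)\}$ is nonincreasing, and for every $T\in\mathbb N$,*

$$
F(X^{T+1})-F(X^\star)=\tfrac12\|\mathcal A(X^{T+1}-X^\star)\|_2^2\le\Psi(X^\star)\Big[\sum_{k=1}^T\delta_k\Big]^{-1}.
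$$

## 3 Necessity of Convergence

We work with the part of $Y^k$ removed by thresholding and with the residual,

$$
W^k=Y^k-X^k,\qquad r^k=b_0-\mathcal A(X^k)=\mathcal A(X^\star-X^k).
$$

Since $\mathcal A^*(b-b_0)=0$, the first line of (1) reads

$$
Y^{k+1}-Y^k=\delta_k\mathcal A^*(r^k).\tag{6}
$$

The next lemma contains everything we need about thresholding. Its content is classical: (7) expresses the proximal property of $\mathcal D_\tau$ [2, Theorem 2.1], and (9) comes from the firm nonexpansiveness of proximal maps [5].

**Lemma 3.** *For all $j,k\in\mathbb N$ and $Z\in\mathbb R^{n_1\times n_2}$,*

$$
\langle W^k,X^k\rangle=\tau\|X^k\|_*,\qquad|\langle W^k,Z\rangle|\le\tau\|Z\|_*.\tag{7}
$$

*Consequently,*

$$
\langle X^k,W^k-W^j\rangle\ge0\tag{8}
$$

*and*

$$
\|r^k-r^{k+1}\|_2^2\le\delta_k\|\mathcal A\|^2\langle r^k-r^{k+1},r^k\rangle.\tag{9}
$$

*Proof.* If $Y^k=U\operatorname{diag}(\sigma_i)V^*$, then $W^k=U\operatorname{diag}(\min(\sigma_i,\tau))V^*$. The equality in (7) follows from $\min(\sigma_i,\tau)(\sigma_i-\tau)_+=\tau(\sigma_i-\tau)_+$. Also $|\langle W^k,uv^*\rangle|\le\tau$ for unit vectors $u,v$. Applying this to each term of a singular value decomposition of $Z$ gives the inequality in (7).

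Hence $\langle X^k,W^j\rangle\le\tau\|X^k\|_*=\langle X^k,W^k\rangle$, which is (8).

Adding (8) for the index pairs $(k,k+1)$ and $(k+1,k)$ gives $\langle X^{k+1}-X^k,W^{k+1}-W^k\rangle\ge0$. Since $r^k-r^{k+1}=\mathcal A(X^{k+1}-X^k)$, we obtain from (6)

$$
\frac{\|r^k-r^{k+1}\|_2^2}{\|\mathcal A\|^2}\le\|X^{k+1}-X^k\|_F^2\le\langle X^{k+1}-X^k,Y^{k+1}-Y^k\rangle=\delta_k\langle r^k-r^{k+1},r^k\rangle.\qquad\square
$$

**Proposition 4.** *Suppose $b_0\ne0$ and $\delta_k<1/\|\mathcal A\|^2$ for every $k$. If $X^T\to X^\star$, then $\sum_k\delta_k=\infty$.*

*Proof.* By (9) and the Cauchy–Schwarz inequality, $\|r^k-r^{k+1}\|_2\le\delta_k\|\mathcal A\|^2\|r^k\|_2$. The triangle inequality and $r^1=b_0$ then give

$$
\|r^{T+1}\|_2\ge\|b_0\|_2\prod_{k=1}^T\big(1-\delta_k\|\mathcal A\|^2\big).
$$

All factors are positive, so the product has a positive limit if $\sum_k\delta_k<\infty$. But $X^T\to X^\star$ forces $r^T\to0$. $\square$

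## 4 Sufficiency of Convergence

The equality in (7) gives $\langle X^k,Y^k\rangle-\Psi(X^k)=\frac12\|X^k\|_F^2$. Substituting this into (4) and completing the square, we get two forms of the Bregman distance:

$$
D_\Psi^{Y^k}(Z,X^k)=\Psi(Z)-\langle Y^k,Z\rangle+\tfrac12\|X^k\|_F^2,\tag{10}
$$

$$
D_\Psi^{Y^k}(Z,X^k)=\tfrac12\|Z-X^k\|_F^2+\big[\tau\|Z\|_*-\langle W^k,Z\rangle\big].\tag{11}
$$

The bracket is nonnegative by (7). Thus $Y^k$ is a subgradient of $\Psi$ at $X^k$, as the name Bregman distance presupposes, and

$$
d_k\ge\tfrac12\|X^\star-X^k\|_F^2.\tag{12}
$$

We now compare both $d_k-d_{k+1}$ and $d_k$ with the residual. The first comparison is known, and is usually derived from the smoothness of the conjugate of $\Psi$ (see [4, proof of Theorem 2.8] and [3, Appendix]). Here it follows from (8).

**Lemma 5.** *For every $k\in\mathbb N$,*

$$
d_k-d_{k+1}\ge\delta_k\big(1-\tfrac12\delta_k\|\mathcal A\|^2\big)\|r^k\|_2^2.
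$$

*Proof.* Put $H=Y^{k+1}-Y^k$. Then $X^k+H=X^{k+1}+(W^{k+1}-W^k)$, and the two terms on the right have a nonnegative inner product by (8). Hence $\|X^{k+1}\|_F\le\|X^k+H\|_F$, and (10) yields

$$
d_k-d_{k+1}=\langle H,X^\star\rangle+\tfrac12\|X^k\|_F^2-\tfrac12\|X^{k+1}\|_F^2\ge\langle H,X^\star-X^k\rangle-\tfrac12\|H\|_F^2.
$$

By (6), $\langle H,X^\star-X^k\rangle=\delta_k\|r^k\|_2^2$ and $\|H\|_F\le\delta_k\|\mathcal A\|\|r^k\|_2$. $\square$

The second comparison is the only place where the minimality of $X^\star$ is used.

**Lemma 6.** *For every $k\in\mathbb N$,*

$$
s^2d_k^2\le(d_k+4n\tau^2)\|r^k\|_2^2.
$$

*Proof.* Let $E$ be the orthogonal projection of $X^\star-X^k$ onto the range of $\mathcal A^*$. Put $e=\|E\|_F$ and $Z=X^k+E$. Then $X^\star-Z$ lies in the kernel of $\mathcal A$, so $Z$ is feasible for (2) and $\Psi(X^\star)\le\Psi(Z)$. By (6) and $Y^1=0$, the matrix $Y^k$ lies in the range of $\mathcal A^*$, so $\langle Y^k,X^\star\rangle=\langle Y^k,Z\rangle$. Using (10), then (11) and (7), we find

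$$
d_k\le D_\Psi^{Y^k}(Z,X^k)=\tfrac12e^2+\tau\|X^k+E\|_*-\tau\|X^k\|_*-\langle W^k,E\rangle\le\tfrac12e^2+2\tau\|E\|_*.
$$

Since $\|E\|_*\le\sqrt n\,e$ and $e\le\|X^\star-X^k\|_F$, this and (12) give

$$
0\le d_k-\tfrac12e^2\le2\tau\sqrt n\,e.
$$

Squaring and dropping the term $e^4/4$ yields $d_k^2\le(d_k+4n\tau^2)e^2$. Finally, $se\le\|\mathcal A(E)\|_2=\|r^k\|_2$. $\square$

*Proof of Theorem 1.* We begin with (b). The first inequality in (5) is (12), and for the second we may assume $d_{T+1}>0$. By Lemma 5,

$$
\Psi(X^\star)=d_1\ge d_2\ge\dots\ge d_{T+1}>0.
$$

Lemmas 5 and 6 therefore give, for $k\le T$,

$$
\frac1{d_{k+1}}-\frac1{d_k}\ge\frac{d_k-d_{k+1}}{d_k^2}\ge\frac{\gamma\delta_k\|r^k\|_2^2}{d_k^2}\ge\frac{\gamma s^2\delta_k}{d_k+4n\tau^2}\ge\frac{\delta_k}{C}.
$$

Summing over $k=1,\dots,T$ proves (5).

For (a), the condition $\sum_k\delta_k=\infty$ implies $d_T\to0$ by (b). This implies $X^T\to X^\star$ by (12), which in turn implies $\sum_k\delta_k=\infty$ by Proposition 4. $\square$

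*Proof of Theorem 2.* Since $b-b_0$ is orthogonal to the range of $\mathcal A$,

$$
F(X)=F(X^\star)+\tfrac12\|\mathcal A(X-X^\star)\|_2^2.
$$

So $X^\star$ minimizes $F$, and $F(X^k)-F(X^\star)=\frac12\|r^k\|_2^2$. Put $v=r^k-r^{k+1}$. From (9) and $0<\delta_k\|\mathcal A\|^2\le1$ we get $\langle v,r^k\rangle\ge\|v\|_2^2$, and hence

$$
\|r^{k+1}\|_2^2=\|r^k\|_2^2-2\langle v,r^k\rangle+\|v\|_2^2\le\|r^k\|_2^2.
$$

This is the asserted monotonicity. Together with Lemma 5 it gives

$$
\tfrac12\|r^{T+1}\|_2^2\sum_{k=1}^T\delta_k\le\sum_{k=1}^T\tfrac12\delta_k\|r^k\|_2^2\le d_1-d_{T+1}\le\Psi(X^\star).\qquad\square
$$
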